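# Hard Capacities with Unsplittable Demands: Overload 2 − ε Is NP-Hard at Any Constant Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unweighted hypergraph cover with hard capacities when every edge has a demand that a single endpoint must serve. In scheduling terms, jobs have different lengths, each can run on at most $f$ machines, and we wish to activate few machines. For equal demands, Saha and Khuller [ICALP 2012] gave an $O(f)$ approximation, later improved to $f$. For arbitrary demands, known results give a cover of size $f\cdot\mathsf{OPT}$ that overloads the vertices by a factor of at most 2. The best previous lower bound on the overload that we know of is $3/2$.

We close this gap. Unless P = NP, for no constants $\alpha\ge1$ and $\epsilon>0$ can a polynomial time algorithm find a cover of size $\alpha\cdot\mathsf{OPT}$ with overload $2-\epsilon$. This holds on simple bipartite graphs with nonuniform capacities, and also for $f=3$ with uniform capacities and two demand values. Unless NP has quasi-polynomial time algorithms, even the ratio $2^{\log^{1-\gamma}n}$ is impossible, where $n$ is the number of vertices and edges and $\gamma>0$ is fixed.

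On graphs we also bound how far below 2 one can go. Overload $2-\Omega((\log\log n)^2/\log n)$ is achievable with ratio 6. Under the quasi-polynomial assumption, there is a constant $C$ for which overload $2-C\log\log n/\sqrt{\log n}$ is not achievable, even with ratio $\log n$.

## 1 Introduction

Vertex cover and set cover remain well approximable when each chosen set may serve only a limited number of elements. We ask how much of this survives when the elements have different sizes and cannot be divided.

Formally, we are given a hypergraph $G=(V,E)$ whose edges have at most $f\ge2$ endpoints. Parallel edges are allowed, and $n=|V|+|E|$. Each vertex is available once and has a positive integer capacity $k(v)$. Each edge has a positive integer demand $d(e)$. An *assignment* sends every edge to one of its endpoints. Its *cost* is the number of vertices that receive an edge. It has *overload* $\beta$ if every vertex $v$ receives total demand at most $\beta k(v)$. An instance is *feasible* if it has an assignment of overload 1, and $\mathsf{OPT}$ is the least cost of such an assignment. An *$(\alpha,\beta)$-approximation* is a polynomial time algorithm that, on every feasible instance, returns an assignment of overload $\beta$ and cost at most $\alpha\cdot\mathsf{OPT}$.

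For unit demands no overload is needed. Chuzhoy and Naor [7] obtained ratio 3 on simple graphs, and Gandhi et al. [12] obtained ratio 2. Saha and Khuller [20] gave a constant ratio for multigraphs and ratio $O(f)$ for hypergraphs. Cheung, Goemans and Wong [6] reduced the constants, and Kao [13] and Wong [23] reached ratio $f$. No smaller constant is possible under the Unique Games Conjecture [15]. Recent preprints prove the corresponding NP-hardness for $f\ge4$ [14] and $f=2$ [18].

Saha and Khuller motivate their problem by *machine activation* in data centers. Vertices are machines, edges are jobs, and a job can run only on the roughly three machines that store its data. For general machine activation, Khuller, Li and Saha [16] achieve a logarithmic cost ratio while doubling the makespan. The result of [20] removes both the logarithm and the doubling, for bounded $f$ and jobs of equal length.

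For unequal lengths the logarithm can still be removed. Kao's algorithm followed by Shmoys–Tardos rounding [21] is an $(f,2)$-approximation (Section 7). Overload below $3/2$ is impossible unless P = NP, because makespan minimization is that hard, even on graphs [10, 17]. To our knowledge, no better lower bound has been published. *We show that, unless P = NP, no constant overload below 2 is compatible with a constant cost ratio. This is so with two machines per job, and with three machines per job even if all machines have the same capacity.* Thus the results of [20] extend to unequal jobs only at the full factor of 2, and the makespan factor of [16] is optimal unless NP has quasi-polynomial time algorithms.

### 1.1 Our Approach and Contributions

The reductions of [10, 17] make it hard to find any assignment of small overload. That approach cannot prove our result for $f=3$. With uniform capacity $K$ and demands in $\{1,K\}$, Chakrabarty, Khanna and Li [5] achieve overload $2-\delta$, for an absolute constant $\delta>0$, when cost is ignored. In our instances an assignment of overload 1 is easy to find, and all the difficulty lies in the cost.

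We use a tree that forces a large edge onto one of its leaves. Every leaf is already full of small edges. At overload below 2, the chosen leaf must pass some of these to outer vertices, which then count towards the cost. The trees share their outer vertices, so a cheap assignment has to make consistent choices in different trees. We decode such choices into a solution of Label Cover.

With $f=3$, a tree can select exactly one label. On graphs there is an obstacle. The edgewise majority of three assignments of overload 1 has overload $3/2$, and if the three select different leaves then their majority selects none. We therefore let a leaf stand for a short *list* of labels, and let one label select all the leaves whose lists contain it. A dishonest assignment may select a single leaf, which is potentially much cheaper. To prevent this, we index the outer vertices by sparse random sets of labels. We then prove that a small set of labels meets every list that a cheap assignment can serve.

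Several ingredients come from earlier work. The tree that pushes a large edge downwards is adapted from the integrality gap example of Verschae and Wiese [22]. Large jobs displace small ones in the $7/6$ hardness proof of [5]. Three choices per item are known to simulate many choices in max-min allocation [3]. Biased random sets of labels appear in [8, 9], and decoding from small sets of coordinates appears in [2, 4, 8].

We prove the following. Here QP denotes deterministic quasi-polynomial time, and $\gamma\in(0,1)$ is any constant.

- **Graphs (Theorem 2).** For constants $\alpha\ge 1$ and $\epsilon>0$, there is no $(\alpha,2-\epsilon)$-approximation on simple bipartite graphs unless P = NP. Unless NP ⊆ QP, the same holds for $\alpha=2^{\log^{1-\gamma}n}$. It also holds, under that assumption, for $\alpha=\log n$ and $\epsilon=C\log\log n/\sqrt{\log n}$, where $C$ is an absolute constant.
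- **A complementary algorithm (Theorem 3).** Multigraphs admit a $\big(6,\ 2-\Omega((\log\log n)^2/\log n)\big)$-approximation.
- **Hypergraphs with uniform capacities (Theorem 4).** For $f=3$, capacities $K$ and demands in $\{1,K\}$, there is no $(\alpha,2-\epsilon)$-approximation for constants $\alpha,\epsilon$ unless P = NP. Unless NP ⊆ QP, there is none even for $\alpha=1/\epsilon=2^{\log^{1-\gamma}n}$.

The two restrictions cannot be imposed together. On graphs with uniform capacities, a constant ratio with overload $7/4+\epsilon$ follows from [10] (Section 7).

Section 2 describes the reduction for graphs, which contains the main ideas, and Section 3 describes the algorithm. The remaining proofs and the result for hypergraphs appear in the Appendix. We write $\log$ for $\log_2$.

## 2 Vertex Cover with Hard Capacities and Unsplittable Demands

We reduce from Label Cover. An instance is a simple biregular bipartite graph with sides $A$ and $B$, label sets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each adjacent pair $ab$. We call these pairs *constraints*, and write $\Delta$ for the degree of the vertices of $A$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma_a)=\sigma_b$. The *value* is the largest fraction of constraints that one labeling satisfies.

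**Fact 1** ([1, 19], in the regular form of [11]). *There is a constant $c\in(0,1]$ with the following property. Given a 3SAT formula of size $N$ and an integer $r\ge1$, one can construct in time $N^{O(r)}$ a Label Cover instance with $|\Sigma_A|=7^r$ and $|\Sigma_B|=2^r$. Its value is 1 if the formula is satisfiable, and at most $2^{-cr}$ otherwise.*

### 2.1 The Reduction

Fix an integer $t\ge3$ and a number $\alpha\ge1$. We will rule out cost ratio $\alpha$ with overload $2-2/t$. Let $Q$ be the least power of two with $Q\ge2\alpha t$, and let $r$ be the least integer with
$$2^{cr}>8t^5Q^t. \tag{1}$$
Then $r=O(t\log(\alpha t))$ and $2^r\ge Q$. Apply Fact 1 with this $r$.

**Step 1. Outer vertices.** We use a family $\mathcal T$ of subsets of $\Sigma_B$, with repetitions, such that
$$\Pr_{T\in\mathcal T}[X\subseteq T]=Q^{-|X|}\qquad\text{whenever } X\subseteq\Sigma_B,\ |X|\le2t. \tag{2}$$
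To obtain it, identify $\Sigma_B$ with $\mathrm{GF}(2^r)$ and fix a set of $2^r/Q$ field elements. Take the preimage of this set under each polynomial of degree less than $2t$. The values of a random such polynomial at up to $2t$ distinct points are independent and uniform, which gives (2). We have $|\mathcal T|=2^{2tr}$.

Let $D=\lceil t\ln|\Sigma_A|\rceil$ and $M=|A|(1+t+\dots+t^D)$. Create an *outer vertex* $(b,T,i)$ for each $b\in B$, $T\in\mathcal T$ and $i\in\{1,\dots,M\}$. Its capacity is one more than the total demand of the edges that we attach to it, so it is never overloaded.

**Step 2. Trees.** For each $a\in A$, create a complete $t$-ary tree of depth $D$. There are $M$ tree vertices in total. Put
$$K=\Delta|\mathcal T|M,\qquad d_j=K(t-1)^{D-j}\quad(1\le j\le D).$$
An edge between depths $j-1$ and $j$ has demand $d_j$. The capacities are as follows.

- The root has capacity $d_1$.
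- A vertex of depth $j$, where $0<j<D$, has capacity $t\,d_{j+1}=d_j+d_{j+1}$.
- A leaf has capacity $K=d_D$.

A vertex of the second kind can hold all its child edges, or its parent edge together with one child edge.

**Step 3. Lists.** Each tree vertex $v$ gets a list $S(v)\subseteq\Sigma_A$. The root gets $\Sigma_A$. At a non-leaf $v$, partition $S(v)$ into $t$ possibly empty parts $P_1,\dots,P_t$ whose sizes differ by at most one. The $j$-th child gets $S(v)\setminus P_j$. Thus every label of $S(v)$ survives in exactly $t-1$ children.

**Lemma 1.** *The list of every leaf has fewer than $t$ labels.*

**Step 4. Outer edges.** Let $v$ be a leaf in the tree of $a$. For each neighbor $b$ of $a$, put $X=\pi_{ab}(S(v))$. Join $v$ to every outer vertex $(b,T,i)$ with $X\subseteq T$ by an edge of demand $Q^{|X|}$.

By Lemma 1 and (2), these edges have total demand $|\mathcal T|M$ for each $b$. Hence the outer edges at $v$ have total demand exactly $K$.

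This completes the construction. The graph is simple. It is bipartite because all leaves have the same depth. The running time, the size $n$, and all demands and capacities are at most $(Nt^t)^{O(r)}$. In particular,
$$\log n=O\big((\log N+t\log t)\cdot t\log(\alpha t)\big). \tag{3}$$
Put $\Gamma=2|B||\mathcal T|M/Q$.

**Lemma 2.** *Every labeling yields an assignment of overload 1. If the labeling satisfies all constraints, this assignment has cost at most $\Gamma$.*

For the converse, we first locate one leaf in each tree.

**Lemma 3.** *In an assignment of overload $2-2/t$, every tree has a leaf whose outer edges send total demand at least $2K/t$ to outer vertices.*

For most constraints $ab$, a cheap assignment uses few of the outer vertices of $b$. Lemma 3 shows that it often uses noticeably more of those whose set $T$ contains the projected list of this leaf. The next theorem limits the lists for which this can happen.

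For $F:\mathcal T\to[0,1]$ and $|X|<t$, let $F[X]$ be the average of $F$ over the members of $\mathcal T$ that contain $X$. Call $X$ a *witness* for $F$ if
$$|X|<t\quad\text{and}\quad F[X]\ge F[\emptyset]+\frac1{2t}.$$

**Theorem 1.** *For every $F:\mathcal T\to[0,1]$, some set of at most $4t^3Q^t$ labels intersects every witness for $F$.*

We prove this in Section 2.2. The bound does not depend on $|\Sigma_B|$, and this lets us decode a labeling.

**Lemma 4.** *If some assignment has overload $2-2/t$ and cost at most $\alpha\Gamma$, then the Label Cover instance has value at least $1/(8t^5Q^t)$.*

Suitable choices of $t$ and $\alpha$ now give our main result.

**Theorem 2.** *The following hold on simple bipartite graphs, even if an assignment of overload 1 is supplied with the input.*

1. *For all constants $\alpha\ge1$ and $\epsilon\in(0,1)$, there is no $(\alpha,2-\epsilon)$-approximation unless P = NP.*
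2. *For all constants $\epsilon,\gamma\in(0,1)$, there is no $(2^{\log^{1-\gamma}n},\,2-\epsilon)$-approximation unless NP ⊆ QP.*
3. *For some constant $C$, there is no $(\log n,\ 2-C\log\log n/\sqrt{\log n})$-approximation for all sufficiently large $n$ unless NP ⊆ QP.*

### 2.2 Proof of Theorem 1

Every witness is nonempty. Choose a maximal collection $X_1,\dots,X_J$ of pairwise disjoint witnesses. Their union intersects every witness and has at most $tJ$ labels. It remains to show that $J\le4t^2Q^t$.

Use the inner product $\langle F,F'\rangle=\mathsf E_{T\in\mathcal T}[F(T)F'(T)]$, and define
$$\xi_j(T)=Q^{|X_j|}\,\mathbf 1[X_j\subseteq T]-1.$$
For $i\ne j$, the sets $X_i$ and $X_j$ are disjoint and their union has fewer than $2t$ labels. So (2) gives $\langle\xi_i,\xi_j\rangle=0$. It also gives
$$0<\|\xi_j\|^2=Q^{|X_j|}-1\le Q^t,\qquad \langle F,\xi_j\rangle=F[X_j]-F[\emptyset]\ge\frac1{2t}.$$
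By Bessel's inequality,
$$1\ge\|F\|^2\ge\sum_{j=1}^J\frac{\langle F,\xi_j\rangle^2}{\|\xi_j\|^2}\ge\frac{J}{4t^2Q^t}.\qquad\square$$

## 3 Rounding Algorithm for Multigraphs

The trees above grow quickly with $t$. We now show that rapid growth is unavoidable on graphs, since a constant cost ratio is possible with overload slightly below 2.

Let $\tau\ge2$ be the least integer with $\tau\ln^2\tau\ge\ln n$, and put
$$\epsilon=\frac1{32\tau},\qquad\lambda=\tau\ln\tau>1.$$
For $v\in e$ with $d(e)\le k(v)$, let the *size* $p(e,v)$ be $d(e)/k(v)$ rounded down to a multiple of $\epsilon/(2n)$. A *configuration* of $v$ is a set of such edges with total size at most 1.

The configuration LP chooses, for each $v$, the distribution of a random configuration $C_v$:
$$\begin{aligned}
\text{minimize }\ &\sum_{v\in V}x(v)\\
\text{subject to }\ &x(v)=\Pr[C_v\ne\emptyset],\quad y(e,v)=\Pr[e\in C_v] &&\forall\, v\in V,\ e\ni v,\\
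&\sum_{v\in e}y(e,v)=1&&\forall\, e\in E.
\end{aligned}$$
Its value is at most $\mathsf{OPT}$. It can be solved in polynomial time, because separation for its dual is a knapsack problem with the polynomially bounded integer capacity $2n/\epsilon$.

Take an optimal solution, and let $U=\{v:x(v)\ge1/2\}$ and $W=\{v:0<x(v)<1/2\}$. An edge with $y(e,v)=1$ is *fixed* at $v$, and we set $z(e)=0$ for it. All other edges are initially *free*.

**Step 1. Rejecting large edges.** For $u\in U$, let $\mathrm{Fix}(u)$ be the edges currently fixed at $u$, and let $\mathrm{Free}(u)$ be the free edges incident on $u$. Let $h(u)$ be the largest size in $\mathrm{Free}(u)$, or 0 if this set is empty. Let $s(u)$ be the least $s\ge0$ with
$$\sum_{e\in\mathrm{Free}(u):\,p(e,u)>s}y(e,u)\le1.$$
The following quantity will bound the final load of $u$:
$$\Lambda(u)=\sum_{e\in\mathrm{Fix}(u)}p(e,u)+h(u)+\sum_{e\in\mathrm{Free}(u)}y(e,u)\min\{p(e,u),s(u)\}.$$

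While some $u\in U$ has a free edge and $\Lambda(u)>2-\epsilon$, let $u$ *reject* a free edge $e$ of size $h(u)$. The edge becomes fixed at its other endpoint, and we record $z(e)=y(e,u)$. We never change $y$, so an edge fixed at $v$ always satisfies $y(e,v)=1-z(e)$.

One rejection can cause others. The next two lemmas control this cascade.

**Lemma 5.** *Suppose $u$ is about to reject an edge, and $z(e)\le1/4$ for all $e\in\mathrm{Fix}(u)$. Let $q$ be the sum of $y(e,u)$ over the edges rejected by $u$, including the present one. Then*
$$q^\lambda\le(8\epsilon)^\lambda+\sum_{e\in\mathrm{Fix}(u)}z(e)^\lambda.$$

**Lemma 6.** *Every rejected edge has $z(e)\le1/4$. When Step 1 ends, all fixed edges are fixed at vertices of $U$, and $\Lambda(u)\le2-\epsilon$ for all $u\in U$.*

**Step 2. Selecting vertices of $W$.** As in [20], we charge additional vertices to the vertices of large fractional value. We do so by an extreme point argument, as in [6].

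Introduce a variable $\bar x(w)\in[0,1]$ for each $w\in W$. A free edge $e$ at $w$ has its other endpoint $u$ in $U$. For such an edge, put
$$\bar y(e,w)=\frac{\bar x(w)}{2x(w)}\,y(e,w),\qquad\bar y(e,u)=1-\bar y(e,w).$$
For free edges inside $U$, put $\bar y=y$. Keeping the final values of $s(u)$, impose two constraints for each $u\in U$, with all sums over $\mathrm{Free}(u)$:
$$\sum_{e:\,p(e,u)>s(u)}\bar y(e,u)\le1,\qquad \sum_e\big(\bar y(e,u)-y(e,u)\big)\min\{p(e,u),s(u)\}\le0. \tag{4}$$
The point $\bar x=2x$ is feasible. Compute an extreme point that minimizes $\sum_w\bar x(w)$.

**Step 3. Assigning the free edges.** Round $\bar y$ using the following form of the rounding of Shmoys and Tardos [21], with $s(w)=1$ for $w\in W$.

**Lemma 7.** *Let $\bar y$ be a fractional assignment of the edges of a hypergraph. Suppose that at each $v$, the edges of size greater than $s(v)\ge 0$ have total $\bar y$-value at most 1. One can find in polynomial time an assignment within the support of $\bar y$ in which each $v$ receives total size at most*
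$$\max_{e:\,\bar y(e,v)>0}p(e,v)+\sum_e\bar y(e,v)\min\{p(e,v),s(v)\}.$$

**Theorem 3.** *On multigraphs, this algorithm is a $(6,\,2-\frac1{64\tau})$-approximation, where $\tau=\Theta(\log n/(\log\log n)^2)$.*

Assume NP ⊄ QP and fix a cost ratio of at least 6. By Theorems 2 and 3, the amount by which the overload on graphs can fall below 2 lies between $(\log n)^{-1+o(1)}$ and $(\log n)^{-1/2+o(1)}$. We have not determined the exponent. For $f=3$, Theorem 4 shows that no inverse polylogarithmic saving is possible.

# APPENDIX

## 4 Omitted Proofs of Section 2

### 4.1 Proof of Lemma 1

Each part of $S(v)$ has at least $\lfloor|S(v)|/t\rfloor\ge(|S(v)|-t+1)/t$ labels. So every child $v'$ of $v$ satisfies
$$|S(v')|-(t-1)\le(1-1/t)\big(|S(v)|-(t-1)\big).$$
At a leaf, the integer $|S(v)|-(t-1)$ is therefore less than $e^{-D/t}|\Sigma_A|\le1$. Hence $|S(v)|\le t-1$. $\square$

### 4.2 Proof of Lemma 2

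Given a labeling $\sigma$, call a vertex $v$ in the tree of $a$ *active* if $\sigma_a\in S(v)$. The root is active. An active non-leaf has exactly one inactive child, and all children of an inactive vertex are inactive.

Assign each tree edge to its lower endpoint if that endpoint is active, and to its upper endpoint otherwise. An inactive leaf takes all its outer edges. The outer edges of an active leaf go to the outer vertices.

The root receives $d_1$. A vertex of depth $0<j<D$ receives $d_j+d_{j+1}$ if it is active and $td_{j+1}$ if it is not. Every leaf receives $K$. So the overload is 1.

Suppose $\sigma$ satisfies all constraints. If $(b,T,i)$ receives an edge from a leaf $v$ in the tree of $a$, then $v$ is active, and
$$\sigma_b=\pi_{ab}(\sigma_a)\in\pi_{ab}(S(v))\subseteq T.$$
By (2), at most $|B||\mathcal T|M/Q=\Gamma/2$ outer vertices are used. The number of tree vertices is $M$, which is at most $\Gamma/2$ because $|\mathcal T|\ge Q$. $\square$

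### 4.3 Proof of Lemma 3

The root cannot take two of its edges, so some child receives its parent edge. Suppose a vertex of depth $0<j<D$ receives its parent edge. If it also received all its child edges, its load would be
$$d_j+td_{j+1}=(2-1/t)\,td_{j+1},$$
which exceeds the permitted overload. So one of its children also receives its parent edge.

Continuing downwards, we reach a leaf that receives its parent edge, of demand $K$. This leaf can take at most $(1-2/t)K$ further demand, while its outer edges have total demand $K$. $\square$

### 4.4 Proof of Lemma 4

For $b\in B$ and $T\in\mathcal T$, let $F_b(T)$ be the fraction of indices $i$ for which $(b,T,i)$ receives an edge. The bound on the cost gives
$$\mathsf E_{b\in B}\,F_b[\emptyset]\le\frac{\alpha\Gamma}{|B||\mathcal T|M}=\frac{2\alpha}{Q}\le\frac1t. \tag{5}$$

For each $a$, choose a leaf as in Lemma 3. Let $S_a$ be its list, and put $X_{ab}=\pi_{ab}(S_a)$. The demand that this leaf sends to the outer vertices of $b$ is at most
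$$\sum_{T\supseteq X_{ab}}Q^{|X_{ab}|}\,M\,F_b(T)=|\mathcal T|\,M\,F_b[X_{ab}],$$
where the equality uses (2). Sum over the $\Delta$ neighbors of $a$ and divide by $K=\Delta|\mathcal T|M$. By Lemma 3, the average of $F_b[X_{ab}]$ over these neighbors is at least $2/t$.

In a uniformly random constraint $ab$, each endpoint is uniform on its side. Together with (5), this gives
$$\mathsf E_{ab}\big[F_b[X_{ab}]-F_b[\emptyset]\big]\ge\frac1t.$$
The difference inside the expectation is at most 1. Hence it is at least $1/(2t)$ for at least a $1/(2t)$ fraction of the constraints. Call these constraints *good*. By Lemma 1, $X_{ab}$ is a witness for $F_b$ whenever $ab$ is good.

Let $L_b$ be the set that Theorem 1 provides for $F_b$. Choose $\sigma_a\in S_a$ and $\sigma_b\in L_b$ uniformly and independently, using an arbitrary label when the set is empty. If $ab$ is good, some label of $S_a$ projects into $L_b$. So $ab$ is satisfied with probability at least
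$$\frac1{|S_a||L_b|}\ge\frac1{4t^4Q^t}.$$
The expected fraction of satisfied constraints is therefore at least $1/(8t^5Q^t)$. $\square$

### 4.5 Proof of Theorem 2

By Lemma 2 the constructed instance is always feasible, and any labeling provides an assignment of overload 1. If the formula is satisfiable, then $\mathsf{OPT}\le\Gamma$. If it is not, then Lemma 4 and (1) show that every assignment of overload $2-2/t$ costs more than $\alpha\Gamma$. So an algorithm with cost ratio $\alpha$ and overload $2-2/t$ on these instances decides satisfiability.

*Part 1.* Take $t=\lceil2/\epsilon\rceil$. Both $t$ and $r$ are constants, so the reduction runs in polynomial time.

*Part 2.* Take the same $t$, and take $\log\alpha=\lceil(\log N)^{1/\gamma}\rceil$. The reduction runs in quasi-polynomial time, and (3) gives $\log n=O((\log N)^{1+1/\gamma})$. For large $N$,
$$\log^{1-\gamma}n=O\big((\log N)^{1/\gamma-\gamma}\big)\le\log\alpha.$$
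Thus the assumed algorithm has cost ratio at most $\alpha$.

*Part 3.* Take $t=\lceil\log N\rceil$ and $\alpha=t^3$. By (3), there is an absolute integer constant $C_1$ such that
$$\log n\le\ell:=C_1t^2\lceil\log t\rceil^2.$$
Add isolated vertices until $n=2^\ell$. The reduction is still quasi-polynomial. For large $N$ we have $\log n\le\alpha$. Also $\log\ell\ge\lceil\log t\rceil$, so
$$\frac{\log\log n}{\sqrt{\log n}}\ge\frac1{t\sqrt{C_1}}.$$
With $C=2\sqrt{C_1}$, the assumed algorithm has overload $2-2/t$. $\square$

## 5 Omitted Proofs of Section 3

### 5.1 Proof of Lemma 5

We omit $u$ from the notation. Let $z$ be the largest $z(e)$ over $e\in\mathrm{Fix}$, or 0 if this set is empty. The claim is immediate if $q\le z$ or $q\le8\epsilon$, so assume $q>z$ and $q>8\epsilon$.

We have $s\le h$. We also have $s\le1/2$, because a configuration contains at most one edge of size greater than $1/2$. Put $\delta=1-h$ and $g=h-s$.

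Let $R$ be the set of edges rejected by $u$, including the present one. They all have size at least $h$, since $\mathrm{Free}$ only shrinks. Define
$$P=\sum_{e\in\mathrm{Fix}}p(e),\qquad Z=\sum_{e\in\mathrm{Fix}}p(e)z(e),\qquad L=\sum_{e\in R\cup\mathrm{Free}}y(e)p(e).$$
The expected size of $C_u$ is at most 1, so $P-Z+L\le1$. Moreover,
$$s\le\sum_{e\in\mathrm{Free}}y(e)\min\{p(e),s\}\le L-qg. \tag{6}$$
For the left inequality, note that if $s>0$, the minimality of $s$ implies that the free edges of size at least $s$ have total $y$-value greater than 1. For the right inequality, note that truncating sizes at $s$ reduces each size in $R$ by at least $g$.

By (6), $2-\epsilon<\Lambda\le P+h+L-qg\le1+h+Z-qg$. Hence
$$Z>\delta+qg-\epsilon. \tag{7}$$
On the other hand, $Z\le zP$ and (6) give
$$(1-z)Z\le z(P-Z)\le z(1-L)\le z(\delta+g-qg).$$
Substituting (7) and rearranging, we obtain
$$(1-2z)\delta+(q-z)g<(1-z)\epsilon\le\epsilon.$$
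Since $z\le1/4$ and $q>z$, it follows that $\delta<2\epsilon$. Thus $h>1/2$ and $g=1-\delta-s\ge1/4$. Now (7) gives $qP\ge Z>q/4-\epsilon>q/8$, so $P>1/8$.

Let $\mathcal E$ be the event that $C_u$ contains an edge of $R$. No configuration contains two such edges, so $\Pr[\mathcal E]=q$. On $\mathcal E$, the edges of $C_u\cap\mathrm{Fix}$ have total size at most $\delta$. For each $e\in\mathrm{Fix}$,
$$\Pr[\mathcal E\text{ and }e\in C_u]\ge q-z(e)>0.$$
This has two consequences. First, every $e\in\mathrm{Fix}$ has $p(e)\le\delta<2\epsilon$. Second,
$$qP-Z=\sum_{e\in\mathrm{Fix}}p(e)\,(q-z(e))\le q\delta<16\epsilon qP,$$
so $Z/P>(1-16\epsilon)q$. By convexity,
$$\sum_{e\in\mathrm{Fix}}z(e)^\lambda\ge\frac1{2\epsilon}\sum_{e\in\mathrm{Fix}}p(e)z(e)^\lambda\ge\frac P{2\epsilon}\Big(\frac ZP\Big)^\lambda\ge\frac{(1-16\epsilon)^\lambda}{16\epsilon}\,q^\lambda.$$
Finally, $16\epsilon=1/(2\tau)$ and $(1-\frac1{2\tau})^\lambda\ge e^{-\lambda/\tau}=1/\tau$. So the right side is at least $q^\lambda$. $\square$

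### 5.2 Proof of Lemma 6

Let $e_1,e_2,\dots$ be the rejected edges in order, and assume inductively that $z(e_i)\le1/4$ for all $i<j$. For each vertex $u$ that rejects one of $e_1,\dots,e_j$, apply Lemma 5 to its last such rejection. Since $\lambda\ge1$,
$$\sum_{i\le j:\ u\text{ rejects }e_i}z(e_i)^\lambda\le(8\epsilon)^\lambda+\sum_{i<j:\ e_i\text{ is fixed at }u}z(e_i)^\lambda.$$
Add these inequalities. Each $e_i$ with $i<j$ appears once on the left and at most once on the right, while $e_j$ appears only on the left. Therefore $z(e_j)^\lambda\le n(8\epsilon)^\lambda$. The choice of $\tau$ gives $n^{1/\lambda}\le\tau$, so $z(e_j)\le8\epsilon\tau=1/4$. This completes the induction.

An edge fixed at $v$ now has $x(v)\ge y(e,v)\ge3/4$, so $v\in U$. If $u\in U$ still has a free edge at the end, then $\Lambda(u)\le2-\epsilon$ by the stopping rule. Otherwise $\Lambda(u)$ is the total size of its fixed edges. Each has $y$-value at least $3/4$, so this total is at most $4/3$. $\square$

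### 5.3 Proof of Lemma 7

At each vertex $v$, order the edges in the support by nonincreasing size. Pour their $\bar y$-values, in this order, into slots of volume 1. This gives a fractional matching between edges and slots that saturates every edge. Compute an integral matching within its support that does the same.

The edge matched to the first slot of $v$ is paid for by the first term of the bound. An edge matched to a later slot has size at most $s(v)$, because larger edges lie entirely in the first slot. It is also no larger than any edge in the preceding slot, which is full. So its size is at most the weighted sum of $\min\{p(e,v),s(v)\}$ over the preceding slot. Summing over the slots proves the bound. $\square$

### 5.4 Proof of Theorem 3

There are $2|U|$ constraints in (4), so at most $2|U|$ coordinates of the extreme point $\bar x$ lie strictly between 0 and 1. A vertex outside $U$ can receive an edge only if it lies in $W$ and has $\bar x>0$. The cost is therefore at most
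$$3|U|+\sum_{w\in W}\bar x(w)\le6\sum_{u\in U}x(u)+2\sum_{w\in W}x(w)\le6\cdot\mathsf{OPT}.$$

By (4) and Lemmas 6 and 7, each $u\in U$ receives total size at most $\Lambda(u)\le2-\epsilon$. For $w\in W$ we have $\sum_ey(e,w)p(e,w)\le x(w)$, and hence $\sum_e\bar y(e,w)p(e,w)\le1/2$. So $w$ receives total size at most $3/2$.

Undoing the rounding of sizes adds at most $\epsilon/2$ at any vertex. The overload is at most $2-\epsilon/2=2-1/(64\tau)$. $\square$

## 6 Hypergraph Cover with Uniform Capacities

When edges may have three endpoints, a tree can select a single label. The reduction becomes shorter, and it tolerates much smaller values of $\epsilon$.

Fix $\alpha\ge1$ and $\epsilon\in(0,1)$. Apply Fact 1 with the least $r$ such that $2^{-cr}<\epsilon^2/(2\alpha)$.

**Step 1. Trees.** For each $a\in A$, take a rooted tree in which every non-leaf has two children and the leaves are the labels of $\Sigma_A$. Its nodes, other than the root, are vertices of the hypergraph. Let $M$ be the total number of these vertices, and put $K=\Delta M$. For each non-leaf $v$, create an edge $e_v$ of demand $K$. It contains the two children of $v$, and it also contains $v$ unless $v$ is the root.

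**Step 2. Outer vertices and edges.** Create a vertex $(b,\rho,i)$ for each $b\in B$, $\rho\in\Sigma_B$ and $i\in\{1,\dots,M\}$. For each constraint $ab$, each $\sigma\in\Sigma_A$ and each $i$, join the leaf $\sigma$ in the tree of $a$ to $(b,\pi_{ab}(\sigma),i)$ by an edge of demand 1.

Every vertex has capacity $K$. A leaf lies in exactly $K$ unit edges, and an outer vertex lies in at most $M\le K$ of them. The construction takes time $N^{O(r)}$, where $r=O(\log(2\alpha/\epsilon))$.

**Lemma 8.** *Every labeling yields an assignment of overload 1. If it satisfies all constraints, the cost is at most $2|B|M$.*

*Proof.* In the tree of $a$, consider the path from the root to the leaf $\sigma_a$. For each non-leaf $v$ on this path, assign $e_v$ to the next node of the path. For every other non-leaf $v$, assign $e_v$ to $v$. The leaf $\sigma_a$ sends its unit edges to the outer vertices, and the other leaves keep theirs. No load exceeds $K$.

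If all constraints are satisfied, the only outer vertices used are those of the form $(b,\sigma_b,i)$. The cost is then at most $M+|B|M\le 2|B|M$. $\square$

**Lemma 9.** *If some assignment has overload $2-\epsilon$ and cost at most $2\alpha|B|M$, then the Label Cover instance has value at least $\epsilon^2/(2\alpha)$.*

*Proof.* No vertex receives two edges of demand $K$. The edge of the root goes to one of its children. If that child is not a leaf, its own edge must go to one of its children, and so on. Thus some leaf $\sigma_a$ in the tree of $a$ receives an edge of demand $K$. It sends at least $\epsilon K$ of its unit edges to outer vertices.

Let $L_{b,i}$ be the set of labels $\rho$ for which $(b,\rho,i)$ is used. Choose a constraint $ab$ and an index $i$ uniformly at random, and let $I$ indicate the event $\pi_{ab}(\sigma_a)\in L_{b,i}$. Then $\mathsf E[I]\ge\epsilon$, and the bound on the cost gives $\mathsf E|L_{b,i}|\le2\alpha$. By the Cauchy–Schwarz inequality, with $0/0$ read as 0,
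$$\mathsf E\Big[\frac I{|L_{b,i}|}\Big]\ge\frac{(\mathsf E[I])^2}{\mathsf E|L_{b,i}|}\ge\frac{\epsilon^2}{2\alpha}.$$
Label each $a$ by $\sigma_a$. Choose $i$ at random, and label each $b$ by a uniform element of $L_{b,i}$, or arbitrarily if this set is empty. The expected fraction of satisfied constraints is at least the left side above. $\square$

**Theorem 4.** *Consider instances with $f=3$ in which all capacities equal some $K$ and all demands lie in $\{1,K\}$. The following hold even if an assignment of overload 1 is supplied with the input.*

1. *For all constants $\alpha\ge1$ and $\epsilon\in(0,1)$, there is no $(\alpha,2-\epsilon)$-approximation unless P = NP.*
2. *For every constant $\gamma\in(0,1)$, there is no $(2^{\log^{1-\gamma}n},\ 2-2^{-\log^{1-\gamma}n})$-approximation unless NP ⊆ QP.*

*Proof.* By Lemmas 8 and 9 and the choice of $r$, an $(\alpha,2-\epsilon)$-approximation returns cost at most $2\alpha|B|M$ exactly when the formula is satisfiable. For constant $\alpha$ and $\epsilon$, the reduction runs in polynomial time. This proves part 1.

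For part 2, take $\alpha=1/\epsilon$ with $\log\alpha=\lceil(\log N)^{1/\gamma}\rceil$. The reduction is quasi-polynomial, and $\log n=O((\log N)^{1+1/\gamma})$. As in Section 4.5, $2^{\log^{1-\gamma}n}\le\alpha$ for large $N$. $\square$

These are machine activation instances in the sense of [16], with unit activation costs, makespan bound $K$, two job lengths, and at most three eligible machines per job.

## 7 Upper Bounds from Known Results

We record two consequences of earlier work. The first shows that the constant 2 in Theorems 2 and 4 cannot be increased. The second shows that their restrictions cannot be combined.

**Theorem 5.** *(a) There is an $(f,2)$-approximation for every $f\ge2$. (b) On multigraphs with uniform capacities, there is a $\big(\frac1\theta,\frac7{4(1-\theta)}\big)$-approximation for every constant $\theta\in(0,1/2)$.*

*Proof.* (a) Kao [13, Theorem 1] gives an $f$-approximation, with no overload, for the version in which demands may be split among endpoints. Delete from each edge $e$ the endpoints $v$ with $d(e)>k(v)$, and run this algorithm. The resulting fractional assignment uses at most $f\cdot\mathsf{OPT}$ vertices. Apply Lemma 7 with $p(e,v)=d(e)/k(v)$ and $s(v)=1$.

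(b) We use the following rounding result of [10]. Consider a multigraph with demands at most $T$ and with some load already placed on each vertex. Suppose a fractional assignment gives every vertex total load at most $T$. Suppose also that, at each vertex, the edges of demand greater than $T/2$ have total fraction at most 1. Then an assignment with all loads at most $7T/4$ can be found in polynomial time.

Scale the common capacity to 1. Minimize $\sum_vx(v)$ over $x\ge0$ and fractional assignments $y$ satisfying
$$y(e,v)\le x(v),\qquad\sum_{e\ni v}d(e)y(e,v)\le1,\qquad\sum_{e\ni v:\,d(e)>1/2}y(e,v)\le1.$$
The optimum is at most $\mathsf{OPT}$. Whenever $y(e,v)>1-\theta$, place $e$ on $v$ permanently. All loads are now at most $T=1/(1-\theta)$, and the remaining edges satisfy the hypothesis of the rounding result. Apply it.

Every edge ends at an endpoint $v$ with $x(v)\ge y(e,v)\ge\theta$. So the cost is at most $\mathsf{OPT}/\theta$, and the overload is $7/(4(1-\theta))$. $\square$
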